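# A short proof of the rates of convergence of local averaging classification rules under a margin condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kohler and Krzyżak bounded the excess risk of the kernel, partitioning and nearest neighbor classification rules, assuming only a margin condition, a Hölder continuous a posteriori probability and a bounded feature vector. We prove these bounds by one short argument that covers all three rules. It counts the sample points lying in sparsely occupied cells of a grid, bounds the error of a majority vote, and applies the margin condition once, at a random threshold. The argument also gives the faster rates for densities bounded away from zero, and it allows the logarithmic factors for the nearest neighbor rule to be removed.

*Key words and phrases:* classification, margin condition, majority vote, exchangeability, rate of convergence.

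## 1 Introduction

Consider independent and identically distributed pairs $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ in $\mathbb R^d\times\{0,1\}$, and write $m(x)=\mathbf P\{Y=1\mid X=x\}$. The probability of predicting $Y$ wrongly from $X$ is smallest for the Bayes rule $f^*(x)=1_{\{m(x)>1/2\}}$. An estimate $m_n$ of $m$, computed from $(X_1,Y_1),\dots,(X_n,Y_n)$, gives the plug-in rule

$$f_n(x)=1_{\{m_n(x)>1/2\}},\tag{1}$$

whose excess risk is

$$R_n=\mathbf P\{f_n(X)\ne Y\}-\mathbf P\{f^*(X)\ne Y\}.$$

Suppose that $X$ is bounded, that $m$ is Hölder continuous with exponent $p\le1$, and that a margin condition holds with exponent $\alpha$. The main result of Kohler and Krzyżak (2007) is that the kernel, partitioning and nearest neighbor rules then satisfy

$$R_n\le c\cdot n^{-\frac{p(1+\alpha)}{p(3+\alpha)+d}},\tag{2}$$

whether or not $X$ has a density. For a density bounded away from zero they obtain

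$$R_n\le c\cdot n^{-\frac{p(1+\alpha)}{2p+d}},\tag{3}$$

the rate found by Audibert and Tsybakov (2007) for local polynomial rules. For the nearest neighbor rule both bounds carry a logarithmic factor.

Their proofs split $m_n-m$ into a bias term and a stochastic term, and use the inequalities of Hoeffding and Bernstein. In addition, they use a bound on the integral of the reciprocal mass of a ball, a separate covering argument for nearest neighbors, and a dyadic decomposition of the margin.

The closest later proofs treat one type of rule at a time, under further or different assumptions.

- For nearest neighbors, Chaudhuri and Dasgupta (2014), Döring, Györfi and Walk (2018) and Györfi and Weiss (2021) prove (3) without logarithms. They measure the smoothness of $m$ by the $\mathbf P_X$-mass of balls. Gadat, Klein and Marteau (2016) obtain (2) and (3) without logarithms for $p=1$ and for densities satisfying minimal mass and tail conditions.
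- For partitioning, Csáji et al. (2024) use a normal approximation and a combined margin and density condition; see also Györfi, Kroll and Walk (2026) for random partitions. Blaschzyk and Steinwart (2018) use an oracle inequality for empirical risk minimization.

In this paper we prove (2) for the three rules together, under the original assumptions. We give each rule the parameter that it lacks: a number $k$ for the kernel and partitioning rules, and a length $h$ for the nearest neighbor rule. The rules then share one property. *If the cell of $X$ in a grid of mesh about $h$ contains at least $k$ sample points, then the rule is a majority vote among at least $k$ points close to $X$.*

The probability that the cell contains fewer than $k$ points is bounded by counting. As a result, the proof of (2) needs no concentration inequality for the design points, no estimate of the mass of a ball, no decomposition of $m_n-m$, and no splitting according to the size of $|m-1/2|$. A few more lines give (3).

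Section 2 states the results, and Section 3 contains the proofs, which are self-contained.

## 2 Main results

Put $\Delta=|m(X)-1/2|$. We work under the assumptions of Kohler and Krzyżak (2007).

**(A1)** For some $\bar c,\alpha>0$ and every $\delta>0$,
$$\mathbf E\{\Delta\cdot 1_{\{\Delta\le\delta\}}\}\le\bar c\cdot\delta^{1+\alpha}.$$

**(A2)** $X\in[0,1]^d$ almost surely.

**(A3)** For some $0<p\le1$, some $C>0$ and all $x,z\in[0,1]^d$,
$$|m(x)-m(z)|\le C\cdot\|x-z\|^p.$$

Each of the three rules is given by (1) with

$$m_n(x)=\frac1{|I(x)|}\sum_{i\in I(x)}Y_i\qquad(0/0=0).$$

We call $I(x)\subseteq\{1,\dots,n\}$ the set of voters.

- For the *kernel rule* with bandwidth $h$, the voters are the $i$ with $X_i\in S_{x,h}$, the closed Euclidean ball of radius $h$ about $x$.
- For the *partitioning rule*, $\mathbb R^d$ is divided into cubes of side $h$. The voters are the $i$ with $X_i\in A_n(x)$, the cube containing $x$.
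- For the *$k$-nearest neighbor rule*, the voters are the indices of the $k$ points $X_i$ closest to $x$, with ties broken by index.

Throughout, $c$ denotes a constant that depends only on $d$ and the constants in the assumptions. Its value may change from line to line.

**Theorem 1** *Suppose that (A1), (A2) and (A3) hold.*

*(a) The kernel and partitioning rules with $h_n=n^{-1/(p(3+\alpha)+d)}$ satisfy*
$$R_n\le c\cdot n^{-\frac{p(1+\alpha)}{p(3+\alpha)+d}}.$$

*(b) If $\ell_n\ge1$ and $k_n=\lceil\ell_n\cdot n^{2p/(p(3+\alpha)+d)}\rceil\le n$, then the $k_n$-nearest neighbor rule satisfies*
$$R_n\le c\cdot\ell_n\cdot n^{-\frac{p(1+\alpha)}{p(3+\alpha)+d}}.$$

For the rate (3), a lower bound on the density of $X$ enters only through the following condition (see Remark 2).

**(A4)** There is a $\gamma>0$ such that, for $\mathbf P_X$-almost all $x$,

- $\mathbf P_X(S_{x,h})\ge\gamma h^d$ for $0<h\le1$, in the case of the kernel and nearest neighbor rules;
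- $\mathbf P_X(A_n(x))\ge\gamma h_n^d$, in the case of the partitioning rule.

**Theorem 2** *Suppose that (A1)–(A4) hold.*

*(a) The kernel and partitioning rules with $h_n=n^{-1/(2p+d)}$ satisfy*
$$R_n\le c\cdot n^{-\frac{p(1+\alpha)}{2p+d}}.$$

*(b) If $\ell_n\ge1$ and $k_n=\lceil\ell_n\cdot n^{2p/(2p+d)}\rceil\le n$, then the $k_n$-nearest neighbor rule satisfies*
$$R_n\le c\cdot\ell_n^{\,p(1+\alpha)/d}\cdot n^{-\frac{p(1+\alpha)}{2p+d}}.$$

As a by-product of the proof, a smaller $h_n$ improves on (2) without any further assumption.

**Theorem 3** *Suppose that (A1), (A2) and (A3) hold. The kernel and partitioning rules with $h_n=n^{-1/(p(2+\alpha)+d)}$ satisfy*
$$R_n\le c\cdot n^{-\frac{p(1+\alpha)}{p(2+\alpha)+d}}.$$

**Remark 1.** Theorem 1(a) consists of Theorems 1 and 3 of Kohler and Krzyżak (2007). Theorem 1(b) with $\ell_n=\log n$ is their Theorem 5. Theorem 2 with $\ell_n=\log^2n$ gives their Theorems 2, 4 and 6, with the same power of the logarithm. The choice $\ell_n=1$ removes the logarithms.

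**Remark 2.** Let $X$ have a density bounded away from zero on $[0,1]^d$. Then (A4) holds for balls, since $S_{x,h}\cap[0,1]^d$ contains a cube of side $h/(2\sqrt d)$. It holds for cubes if the grid cuts no thin slices off $[0,1]^d$. For instance, one may center a block of $\lceil1/h_n\rceil^d$ cubes on $[0,1]^d$, so that each of them has volume at least $(h_n/2)^d$ inside it.

The original proof for the partitioning rule uses (A4) tacitly, and some such condition on the grid is necessary. To see this, let $X$ be uniform on $[0,1]$ and let $Y=1$, so that (A1) holds for every $\alpha$. Put a grid point at $1/n$. The rule errs whenever $X<1/n$ and no $X_i$ lies in $[0,1/n]$, so $R_n\ge n^{-1}(1-1/n)^n$. This is incompatible with (3) for $\alpha>1+1/p$. Theorems 1 and 3 hold for every position of the grid.

**Remark 3.** The rate in Theorem 3 matches the minimax lower bound of Audibert and Tsybakov (2007, Theorem 4.1). For the partitioning rule, Blaschzyk and Steinwart (2018, Section 4) derive it from their oracle inequality, assuming a bounded density and a rectifiable decision boundary. Binev et al. (2014) reach it up to a logarithm by adaptive partitioning.

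**Remark 4.** The individual steps of the proof have precedents.

- Shalev-Shwartz and Ben-David (2014, Chapter 19) analyze nearest neighbors with an auxiliary grid and without a margin condition. They bound the mass of sparse cells by Chernoff's inequality.
- The expectation bound in (5) below, which we obtain by a standard symmetry argument, also follows from Lemma 4.1 in Györfi et al. (2002).
- Pointwise bounds like (6) are used by Chaudhuri and Dasgupta (2014).
- The random threshold is a probabilistic form of integration by parts against the margin distribution, as used by Döring, Györfi and Walk (2018).

Our contribution is to reduce all three rules, under both sets of assumptions, to the single inequality (7).

## 3 Proofs

### 3.1 Proof of Theorem 1

Let $0<h\le1$ and $k>0$. For the kernel and partitioning rules, $h$ is the parameter of the rule and $k$ is arbitrary. For the nearest neighbor rule, $k$ is the parameter of the rule and $h$ is arbitrary.

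Divide $[0,1]^d$ into $M\le(3\sqrt d/h)^d$ cells. For the partitioning rule, take the nonempty intersections of its cubes with $[0,1]^d$. For the other two rules, take $\lceil\sqrt d/h\rceil^d$ cubes of equal size; these have diameter at most $h$.

Let $N$ be the number of indices $i\in\{1,\dots,n\}$ with $X_i$ in the cell of $X$, and put $b=C(\sqrt d\,h)^p$. Then

$$N\ge k\quad\Longrightarrow\quad|I(X)|\ge k\ \text{ and }\ |m(X_i)-m(X)|\le b\ \text{ for all }i\in I(X).\tag{4}$$

Indeed, for the kernel and partitioning rules every sample point in the cell votes, and every voter lies within $\sqrt d\,h$ of $X$. For the nearest neighbor rule, at least $k$ sample points lie within $h$ of $X$, and hence so do the $k$ nearest ones. In each case (A3) gives (4).

*Sparse cells.* Put $X_0=X$. For $0\le i\le n$, let $N_i$ be the number of indices $j\in\{0,\dots,n\}\setminus\{i\}$ with $X_j$ in the cell of $X_i$. By symmetry, each $N_i$ has the distribution of $N$. Each occupied cell contributes exactly $1$ to $\sum_{i=0}^n1/(N_i+1)$, so this sum is at most $M$. Taking expectations, and then using Markov's inequality for integer $k$, we get

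$$\mathbf E\Big\{\frac1{N+1}\Big\}\le\frac M{n+1}\qquad\text{and}\qquad\mathbf P\{N<k\}\le\frac{kM}{n+1}.\tag{5}$$

*The vote.* Suppose that $s$ independent votes are each correct with probability at least $1/2+\epsilon$, where $0\le\epsilon<1/2$. Then the probability that at most half of them are correct is at most $e^{-2s\epsilon^2}$. This is a case of the inequality of Hoeffding (1963). To check it, put $Z_i=1$ for a correct vote, $Z_i=-1$ otherwise, and $t=\sqrt{(1-2\epsilon)/(1+2\epsilon)}$. Then

$$\mathbf P\Big\{\sum_{i=1}^sZ_i\le0\Big\}\le\prod_{i=1}^s\mathbf E\,t^{Z_i}\le(1-4\epsilon^2)^{s/2}\le e^{-2s\epsilon^2}.$$

Given $X,X_1,\dots,X_n$, the set of voters is fixed and their labels are independent. If $N\ge k$, then by (4) there are at least $k$ voters, and each has the label $f^*(X)$ with probability at least $1/2+\Delta-b$. The event $f_n(X)\ne f^*(X)$ requires that at most half of them have this label. Writing $u_+=\max(u,0)$, we obtain

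$$\mathbf P\{f_n(X)\ne f^*(X)\mid X,X_1,\dots,X_n\}\le e^{-2k(\Delta-b)_+^2}\qquad\text{on }\{N\ge k\}.\tag{6}$$

*The margin.* Let $T\ge0$ be independent of everything else, with $\mathbf P\{T\ge u\}=e^{-2u^2}$ for $u\ge0$. The right-hand side of (6) equals $\mathbf P\{\Delta\le b+T/\sqrt k\mid X\}$.

Deviating from $f^*(X)$ raises the conditional probability of error from $1/2-\Delta$ to $1/2+\Delta$. We use (6) on $\{N\ge k\}$, the bound $2\Delta\le1$ on $\{N<k\}$, and then (A1) conditionally on $T$:

$$\begin{aligned}
R_n&=2\,\mathbf E\{\Delta\cdot1_{\{f_n(X)\ne f^*(X)\}}\}\\
&\le2\,\mathbf E\{\Delta\cdot1_{\{\Delta\le b+T/\sqrt k\}}\}+\mathbf P\{N<k\}\\
&\le2\bar c\cdot\mathbf E\{(b+T/\sqrt k)^{1+\alpha}\}+\mathbf P\{N<k\}.
\end{aligned}$$

Since all moments of $T$ are finite,

$$R_n\le c\cdot(h^p+k^{-1/2})^{1+\alpha}+\mathbf P\{N<k\}.\tag{7}$$

Now take $h=n^{-1/(p(3+\alpha)+d)}$ and $k=\lceil\ell_nh^{-2p}\rceil$, with $\ell_n=1$ in case (a). Then $h^{-2p}\le k\le2\ell_nh^{-2p}$, so (5) and (7) give

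$$R_n\le c\cdot\Big(h^{p(1+\alpha)}+\frac{\ell_n}{n\,h^{2p+d}}\Big)=c\cdot(1+\ell_n)\cdot h^{p(1+\alpha)}.$$

This proves (a) and (b). $\square$

### 3.2 Proof of Theorem 2

The derivation of (7) used only that $N$ is a function of $X,X_1,\dots,X_n$ satisfying (4). For the kernel and nearest neighbor rules we may therefore let $N$ count the sample points in $S_{X,h}$. For the partitioning rule $N$ is unchanged.

Choose the free parameter so that $2k=\gamma nh^d$, and suppose first that $h\le1$. Given $X$, the variable $N$ is binomial with parameters $n$ and $q$, where $nq\ge2k$ by (A4). Hence

$$\mathbf P\{N<k\mid X\}\le2^k\,\mathbf E\{2^{-N}\mid X\}=2^k(1-q/2)^n\le(2/e)^k\le c\cdot k^{-(1+\alpha)/2}.$$

Inequality (7) becomes

$$R_n\le c\cdot(h^p+k^{-1/2})^{1+\alpha}.\tag{8}$$

For $h>1$, (8) holds because $R_n\le1$.

In case (a), $h=n^{-1/(2p+d)}$ and $k=\gamma h^{-2p}/2$. In case (b), $k^{-1/2}\le n^{-p/(2p+d)}$ and

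$$h=\Big(\frac{2k_n}{\gamma n}\Big)^{1/d}\le c\cdot\ell_n^{1/d}\cdot n^{-1/(2p+d)}.$$

Substituting into (8) proves both assertions. $\square$

### 3.3 Proof of Theorem 3

We use the notation of Section 3.1. For the kernel and partitioning rules, (6) holds for every $k>0$. We may therefore take $k=N$, the case $N=0$ being trivial. If $\Delta>2b$, then

$$2\Delta\cdot e^{-2N(\Delta-b)^2}\le\frac{2\Delta}{1+N\Delta^2/2}\le\frac4{(N+1)\Delta}\le\frac2{(N+1)\,b}.$$

Applying (A1) on $\{\Delta\le2b\}$, and this bound together with (5) on the complement, we find

$$R_n\le2\bar c\cdot(2b)^{1+\alpha}+\frac{2M}{(n+1)\,b}\le c\cdot\Big(h^{p(1+\alpha)}+\frac1{n\,h^{p+d}}\Big).$$

For $h=n^{-1/(p(2+\alpha)+d)}$, both terms in parentheses equal $n^{-p(1+\alpha)/(p(2+\alpha)+d)}$. $\square$
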